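# A Short Proof of the Asymptotic Theory for the Stochastic Generalized Lotka–Volterra Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic generalized Lotka–Volterra (SGLV) model is used to infer microbial interactions from irregularly spaced time series. Xu, Xu, Kong, Gu and Kenney (2020) introduced approximate maximum likelihood estimators for this model. Their main theorems state that the estimators are consistent and asymptotically normal. We give a short proof of these theorems. One Lyapunov inequality supplies both the moment bound and ergodicity. One least squares decomposition then treats the drift and diffusion estimators, for fixed and for growing observation time. The proof uses neither uniform approximation of the likelihood nor a compact parameter set, and it shows that one of the original assumptions can be dropped.

## 1 Introduction

The abundances of microbial species change through their interactions and through random variation in the environment. The SGLV model describes both effects, and its interaction matrix summarizes the structure of the community. Confidence intervals for this matrix require a limit theory for estimators computed from discrete observations. The drift is not globally Lipschitz and the observation times are unevenly spaced, so the classical results of Florens-Zmirou (1989) and Yoshida (1992) do not apply directly.

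Xu et al. (2020) developed such a theory. They use three Lyapunov functions, for existence, moments and ergodicity respectively. They then compare the discrete and continuous log-likelihoods, together with two derivatives, uniformly on compact parameter sets. This comparison and the analysis of the variance estimator are carried out once for fixed observation time and again for growing observation time. The asymptotics of the continuous-time estimator are taken from Brown and Hewitt (1975) and Huzak (2018). The scheme parallels that of Huzak, which is designed for scalar diffusions whose drift is nonlinear in the parameters.

More general results are now available for parts of the problem. Ganguly (2024) studies estimation for multivariate ergodic diffusions on equally spaced grids. Ramirez Osorio (2026) characterizes ergodicity of the SGLV model for all Volterra–Lyapunov stable interaction matrices. That result covers the systems considered here, and it rests on the persistence theory of Hening and Nguyen (2018). We use none of these results.

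In this paper we prove both theorems of Xu et al. (2020) directly, with three simplifications. First, we work with the residual vector of a linear regression in place of the likelihood. The triangle inequality for its length gives the limit law of the variance estimator, with no cross term to estimate. Second, a stopping time makes the same argument valid in both sampling regimes, so the fixed-time theorem needs no moment bound. Third, one Lyapunov inequality gives everything needed in the long run, which makes their Assumption 2 unnecessary. Beyond basic stochastic calculus, we quote only Khasminskii's ergodicity criterion, which the original proof also uses, and the martingale central limit theorem.

Several ingredients are classical. Le Breton (1976) compared discrete and continuous estimators for drifts that are linear in the parameters. Projection of the noise onto the regressors is standard in stochastic regression (Lai and Wei, 1982), and the regression form of the SGLV estimator is well known (see Capitán et al., 2026). Our Lyapunov function is the exponential of a recentred Volterra function. Volterra's function was applied to stationary distributions by Mao (2011), Jiang et al. (2012) and Xu et al. (2020). Exponentiating a Lyapunov function is also a familiar device (see Benaïm, 2018).

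Section 2 describes the model, its solution and the estimators, and Section 3 states the theorems. Section 4 concludes. Appendices A and B contain the complete proofs. The estimators are unchanged, so we refer to Xu et al. (2020) for simulations and data analysis.

## 2 Methodology

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $e_1=(1,0,\dots,0)^\top\in\mathbb R^{N+1}$. The symbol $\Rightarrow$ denotes convergence in distribution. The constant $C$ does not depend on the observation times and may change from line to line.

### 2.1 Model

The abundances $x(t)=(x_1(t),\dots,x_N(t))^\top$ of $N$ species satisfy

$$
dx_k=x_k\Big(r_k+\sum_{l=1}^N a_{kl}x_l\Big)dt+\sigma_kx_k\,dB_k,\qquad k=1,\dots,N, \tag{1}
$$

where $B_1,\dots,B_N$ are independent standard Brownian motions. Put $A=(a_{kl})$, $r=(r_k)$ and $\sigma^2=(\sigma_k^2)$. The drift parameter $\vartheta$ is formed by stacking the vectors $\vartheta_k=(r_k,a_{k1},\dots,a_{kN})^\top$, and $\vartheta^0$ is its true value.

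By Itô's formula, $u_k=\log x_k$ satisfies

$$
du_k=\beta_k^\top z\,dt+\sigma_k\,dB_k,\qquad z=(1,x_1,\dots,x_N)^\top,\qquad \beta_k=\vartheta_k-\tfrac12\sigma_k^2e_1. \tag{2}
$$

We also define

$$
G_T=\frac1T\int_0^Tz(t)z(t)^\top dt,\qquad M_k(T)=\int_0^Tz(t)\,dB_k(t).
$$

### 2.2 Solution Properties

We keep the assumptions of Xu et al. (2020) and their numbering. Assumption 2 is listed only for comparison and is never used.

**Assumption 1.** The starting point $x(0)\in(0,\infty)^N$ is fixed, $\sigma_k>0$ and $r_k>\sigma_k^2/2$ for every $k$, and $y^\top Ay\le0$ for every $y\in\mathbb R^N$.

**Assumption 2.** There is $\phi\ge4$ such that, for every $k$,
$$
(\phi+1)a_{kk}+\phi\sum_l\max(a_{kl},0)+\sum_l\max(a_{lk},0)<0.
$$

**Assumption 3.** The vector $\tilde x=-A^{-1}(r-\sigma^2/2)$ lies in $(0,\infty)^N$.

**Assumption 4.** For some $c_1,\dots,c_N>0$ and every $k$,
$$
\sum_{i=1}^Nc_i\sigma_i^2\tilde x_i<\delta_k\tilde x_k^2,\qquad\text{where}\quad \delta_k=-2c_ka_{kk}-\sum_{l\ne k}\big(c_k|a_{kl}|+c_l|a_{lk}|\big).
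$$

The following propositions are proved in Appendix A.

**Proposition 1.** *Under Assumption 1, equation (1) has a unique solution for all $t\ge0$, and it stays in $(0,\infty)^N$. For each $T>0$, the matrix $G_T$ is almost surely positive definite.*

**Proposition 2.** *Under Assumptions 1, 3 and 4, $\sup_{t\ge0}E\|z(t)\|^4<\infty$, and the solution is ergodic with a unique stationary distribution $\pi$ on $(0,\infty)^N$. The matrix $\Gamma=\int zz^\top d\pi$ is finite and positive definite, and $G_T\to\Gamma$ almost surely as $T\to\infty$.*

### 2.3 Parameter Estimation

The process is observed at deterministic times $0=t_1<\dots<t_n=T$. Put $m=n-1$, $\Delta_i=t_{i+1}-t_i$ and $\Delta=\max_i\Delta_i$. Let $X$ be the $m\times(N+1)$ matrix with rows $\Delta_i^{1/2}z(t_i)^\top$. Let $Y_k\in\mathbb R^m$ have entries $\Delta_i^{-1/2}\{u_k(t_{i+1})-u_k(t_i)\}$. Up to an additive constant, the Euler log-likelihood for (2) is

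$$
-\frac12\sum_{k=1}^N\Big\{m\log\sigma_k^2+\sigma_k^{-2}\|Y_k-X\beta_k\|^2\Big\}.
$$

Xu et al. (2020) define their estimators as its maximizers. These are

$$
\begin{gathered}
\hat\beta_{k,n,T}=(X^\top X)^{-1}X^\top Y_k,\qquad 
\hat\sigma^2_{k,n,T}=m^{-1}\|Y_k-X\hat\beta_{k,n,T}\|^2,\\
\hat\vartheta_{k,n,T}=\hat\beta_{k,n,T}+\tfrac12\hat\sigma^2_{k,n,T}\,e_1 .
\end{gathered} \tag{3}
$$

They may be defined arbitrarily when $X^\top X$ is singular. We show below that the probability of this event tends to zero.

If the whole path on $[0,T]$ is observed, its quadratic variation determines $\sigma^2$. The maximum likelihood estimator of the drift is then
$$
\hat\vartheta_{k,T}=(TG_T)^{-1}\int_0^Tz\,du_k+\tfrac12\sigma_k^2e_1.
$$
Substituting (2) gives

$$
\hat\vartheta_{k,T}-\vartheta_k^0=\sigma_kT^{-1}G_T^{-1}M_k(T). \tag{4}
$$

## 3 Asymptotic Theory

Limits are taken along any sequence of observation grids satisfying one of the following conditions. The ratios of the step sizes are unrestricted.

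**Assumption 5.** The horizon $T$ stays fixed while $\Delta\to0$.

**Assumption 6.** The horizon $T$ tends to infinity, with (I) $\Delta\to0$, or (II) $T\Delta\to0$.

**Theorem 1.** *Under Assumptions 1 and 5:*

*(i) $\|\hat\vartheta_{n,T}-\hat\vartheta_T\|=O_p(\Delta^{1/2})$;*

*(ii) $(n/2)^{1/2}\sigma_k^{-2}(\hat\sigma^2_{k,n,T}-\sigma_k^2)\Rightarrow\mathcal N(0,1)$ for every $k$.*

**Remark 1.** Theorem 1 of Xu et al. (2020) also requires Assumption 2, and it is stated conditionally on the estimators lying in some compact set. Neither restriction is needed. Remark 4 in Appendix B shows that the conclusions also hold under the conditional law.

For growing $T$, the information $I_k$ of Xu et al. (2020) is the negative Hessian in $\vartheta_k$ of the limiting log-likelihood
$$
\int\Big\{(\beta_k^\top z)(\beta_k^{0\top}z)-\tfrac12(\beta_k^\top z)^2\Big\}\,d\pi,
$$
where $\beta_k^0$ is the true value of $\beta_k$. Thus $I_k$ is the full matrix $\Gamma$ for every $k$, and the Fisher information is

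$$
\mathcal I(\vartheta^0)=\operatorname{diag}(\sigma_1^{-2}\Gamma,\dots,\sigma_N^{-2}\Gamma).
$$

**Theorem 2.** *Under Assumptions 1, 3, 4 and 6(I),*
$$
\|\hat\vartheta_{n,T}-\hat\vartheta_T\|=O_p(\Delta^{1/2}),\qquad \|\hat\vartheta_{n,T}-\vartheta^0\|=o_p(1).
$$
*If Assumption 6(II) holds as well, then*
$$
T^{1/2}(\hat\vartheta_{n,T}-\vartheta^0)\Rightarrow\mathcal N\big(0,\mathcal I(\vartheta^0)^{-1}\big),
$$
*and $(n/2)^{1/2}\sigma_k^{-2}(\hat\sigma^2_{k,n,T}-\sigma_k^2)\Rightarrow\mathcal N(0,1)$ for every $k$.*

**Remark 2.** This is Theorem 2 of Xu et al. (2020) with Assumption 2 removed. It holds for every positive starting point.

## 4 Conclusion

We have proved the asymptotic theory of the SGLV estimators from one Lyapunov inequality and one regression identity. The comparison of discrete and continuous observation needs only that $T^{-1}\int_0^T\|z\|^4dt$ and $G_T^{-1}$ be bounded in probability. For fixed $T$ these bounds are immediate, and for growing $T$ they follow from the Lyapunov inequality.

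Assumptions 3 and 4 enter only through Proposition 2. Theorem 2 therefore extends to any system satisfying Assumption 1 for which the conclusions of that proposition can be checked. We have not treated a growing number of species or observations with measurement error.

## Appendix A: Proof of Propositions

**Proof of Proposition 1.** The coefficients of (1) are locally Lipschitz in $x$, and those of (2) are locally Lipschitz in $u$. Solutions are therefore unique, and $u$ exists up to an explosion time $\zeta$.

Put $\bar r=\max_kr_k$. Since $x^\top Ax\le0$, the positive process $S(t)=e^{-\bar rt}\sum_kx_k(t)$ has nonpositive drift. Stopped when $\|u\|$ reaches $j$, it is a supermartingale. Applying the maximal inequality and letting $j\to\infty$ gives
$$
P\Big\{\sup_{t<\zeta}S(t)>K\Big\}\le S(0)/K\qquad\text{for all }K>0.
$$
So on $\{\zeta<\infty\}$ the process $x$ is almost surely bounded on $[0,\zeta)$. By (2), $u$ is then bounded there too. Hence $\zeta=\infty$ almost surely.

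Suppose that $v^\top G_Tv=0$, where $v=(v_0,\dots,v_N)^\top$. Then $v^\top z$ vanishes on $[0,T]$, so its quadratic variation $\sum_{k\ge1}v_k^2\sigma_k^2\int_0^Tx_k^2\,dt$ is zero. This forces $v_1=\dots=v_N=0$, and then $v_0=0$. One null set serves for all $v$, because the covariations of the $x_k$ are almost sure limits along a fixed sequence of partitions. ∎

For Proposition 2 we use the following criterion (Khasminskii, 2012, Theorems 3.9, 4.1 and 4.2).

**Theorem A (Ergodicity).** *Let $du=b(u)\,dt+\Sigma\,dB$ be a nonexplosive diffusion in $\mathbb R^N$ with generator $\mathcal L$, where $b$ is smooth and $\Sigma$ is constant and invertible. Suppose that $\mathcal LW\le-1$ outside a ball, for some nonnegative $C^2$ function $W$. Then $u$ has a unique stationary distribution $\pi$. For every starting point and every $f\in L^1(\pi)$, $T^{-1}\int_0^Tf(u(t))\,dt\to\int f\,d\pi$ almost surely.*

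**Proof of Proposition 2.** Put
$$
D=\operatorname{diag}(c_1,\dots,c_N),\qquad \kappa=\sum_kc_k\sigma_k^2\tilde x_k,\qquad \delta=\min_k\delta_k\tilde x_k^2,\qquad |y|_*=\max_k\frac{|y_k|}{\tilde x_k}.
$$
Assumption 4 says that $0<\kappa<\delta$. From $2|y_ky_l|\le y_k^2+y_l^2$ we get

$$
2y^\top DAy\le-\sum_k\delta_ky_k^2\le-\delta|y|_*^2\qquad\text{for all }y\in\mathbb R^N. \tag{5}
$$

Since $DA$ is invertible, there is a vector $g$ such that

$$
2g^\top DAy=\sum_kc_k\sigma_k^2y_k\qquad\text{for all }y\in\mathbb R^N. \tag{6}
$$

Taking $y=g$ in (5) and (6) gives $\delta|g|_*^2\le\kappa|g|_*$. Hence $|g|_*<1$, and every $\tilde x_k+g_k$ is positive. It follows that
$$
V(u)=\sum_kc_k\big\{e^{u_k}-(\tilde x_k+g_k)u_k\big\}
$$
tends to infinity as $\|u\|\to\infty$. Also $V\ge\frac12\sum_kc_kx_k-C$, where $x_k=e^{u_k}$.

Now let $y=x-\tilde x$, and let $\mathcal L$ be the generator of (2). The drift of $u$ is $Ay$, and $\nabla V=D(y-g)$. By (6) and (5),

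$$
2\mathcal LV=2(y-g)^\top DAy+\sum_kc_k\sigma_k^2(y_k+\tilde x_k)=2y^\top DAy+\kappa\le\kappa-\delta|y|_*^2. \tag{7}
$$

Choose $\rho\in(0,1)$ with $\kappa<\delta\rho^2$. The set $\{u:|y|_*\le\rho\}$ is compact because $\rho<1$. Outside it, for $\alpha>0$, the function $W=e^{\alpha V}$ satisfies
$$
\frac{2\mathcal LW}{\alpha W}=2\mathcal LV+\alpha\sum_k\sigma_k^2c_k^2(y_k-g_k)^2\le-\big(\delta-\kappa\rho^{-2}-C\alpha\big)|y|_*^2,
$$
with $C$ independent of $\alpha$. Fix $\alpha$ so small that the last bracket is positive. Since $W$ and $\mathcal LW$ are bounded on the compact set, there is $\lambda>0$ such that

$$
\mathcal LW\le C-\lambda W\qquad\text{on }\mathbb R^N. \tag{8}
$$

Itô's formula for $e^{\lambda t}W(u(t))$, with localization and Fatou's lemma, gives $EW(u(t))\le W(u(0))+C/\lambda$. Since $\|z\|^4\le CW$, this proves the moment bound.

Because $W\to\infty$, inequality (8) also verifies the hypothesis of Theorem A. We write $\pi$ for the stationary law of both $u$ and $x$. Apply Theorem A to $f=\min(\|z\|^4,j)$, take expectations and let $j\to\infty$. This gives $\int\|z\|^4d\pi\le\sup_tE\|z(t)\|^4<\infty$. Hence $\Gamma$ is finite, and Theorem A gives $G_T\to\Gamma$ almost surely. Finally, $\Gamma$ is the expectation of $G_1$ for the stationary process, so it is positive definite by Proposition 1. ∎

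**Remark 3.** Up to an additive constant, Xu et al. (2020) use $V$ with $g=0$, together with the bound (5). For that choice, $\mathcal LV$ contains the additional term $\frac12\sum_kc_k\sigma_k^2(x_k-\tilde x_k)$, which is missing from the proof of their Proposition 3. The shift $g$ cancels this term.

## Appendix B: Proof of Theorems

In both lemmas below, Assumption 1 holds, $\Delta\to0$, $T$ is bounded away from zero, and

$$
\frac1T\int_0^T\|z\|^4dt=O_p(1),\qquad\|G_T^{-1}\|=O_p(1). \tag{9}
$$

We may suppose that $\Delta\le1$. Define $\bar z(t)=z(t_i)$ for $t_i\le t<t_{i+1}$, and note that $\|z\|\ge1$.

**Lemma 1.** *For every $k$,*
$$
\int_0^T\|z-\bar z\|^2dt=O_p(T\Delta),\qquad\int_0^T(z-\bar z)\,dB_k=O_p\big((T\Delta)^{1/2}\big),\qquad M_k(T)=O_p(T^{1/2}).
$$

**Proof.** Let
$$
\tau=T\wedge\inf\Big\{t:\int_0^t\|z\|^4ds\ge KT\Big\}.
$$
By (9), $P(\tau<T)$ is uniformly small when $K$ is large. It therefore suffices to bound the three integrals stopped at $\tau$, for each fixed $K$.

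The drift and diffusion coefficients in (1) are bounded by $C\|z\|^2$. For $t_i\le t<t_{i+1}$, the Cauchy–Schwarz inequality and Itô's isometry give
$$
E\|z(t\wedge\tau)-z(t_i\wedge\tau)\|^2\le C\,E\int_{t_i\wedge\tau}^{t_{i+1}\wedge\tau}\|z\|^4ds .
$$
Integrating over $t\in[t_i,t_{i+1})$ and summing over $i$ yields $E\int_0^\tau\|z-\bar z\|^2dt\le CKT\Delta$. Also $E\int_0^\tau\|z\|^2dt\le KT$. The three claims follow from Itô's isometry and Markov's inequality. ∎

**Lemma 2.** *We have $\|\hat\vartheta_{n,T}-\hat\vartheta_T\|=O_p(\Delta^{1/2})$. If also $T\Delta\to0$, then $(n/2)^{1/2}\sigma_k^{-2}(\hat\sigma^2_{k,n,T}-\sigma_k^2)\Rightarrow\mathcal N(0,1)$ for every $k$.*

**Proof.** Fix $k$. Write $\hat\beta=\hat\beta_{k,n,T}$ and $\hat\sigma=(\hat\sigma^2_{k,n,T})^{1/2}$, and let $\beta_k$ denote the true value. Integrating (2) over each step gives the exact identity

$$
Y_k=X\beta_k+\sigma_k\varepsilon+w, \tag{10}
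$$

where
$$
\varepsilon_i=\Delta_i^{-1/2}\{B_k(t_{i+1})-B_k(t_i)\},\qquad w_i=\Delta_i^{-1/2}\int_{t_i}^{t_{i+1}}\beta_k^\top(z-\bar z)\,dt .
$$
The vector $\varepsilon$ is standard normal in $\mathbb R^m$. Lemma 1, (9) and the Cauchy–Schwarz inequality give

$$
\begin{aligned}
\|w\|^2&\le\|\beta_k\|^2\int_0^T\|z-\bar z\|^2dt=O_p(T\Delta),\\
X^\top\varepsilon&=\int_0^T\bar z\,dB_k=M_k(T)+O_p\big((T\Delta)^{1/2}\big)=O_p(T^{1/2}),\\
\bar G:=T^{-1}X^\top X&=\frac1T\int_0^T\bar z\bar z^\top dt=G_T+O_p(\Delta^{1/2}).
\end{aligned} \tag{11}
$$

The last line uses $\|\bar z\bar z^\top-zz^\top\|\le2\|z\|\|z-\bar z\|+\|z-\bar z\|^2$. Together with (9), it shows that $\bar G$ is invertible with probability tending to one, that $\bar G^{-1}=G_T^{-1}+O_p(\Delta^{1/2})$, and that $\|X\|=O_p(T^{1/2})$.

*Regression coefficients.* By (10), (11) and (4),

$$
\hat\beta-\beta_k=T^{-1}\bar G^{-1}\big(\sigma_kX^\top\varepsilon+X^\top w\big)=\hat\vartheta_{k,T}-\vartheta_k^0+O_p(\Delta^{1/2}). \tag{12}
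$$

*Residual length.* Let $\Pi$ be the orthogonal projection onto the column space of $X$. Then
$$
m^{1/2}\hat\sigma=\|(I-\Pi)(\sigma_k\varepsilon+w)\|,\qquad\|\Pi\varepsilon\|^2=T^{-1}(X^\top\varepsilon)^\top\bar G^{-1}X^\top\varepsilon=O_p(1).
$$
By Pythagoras' theorem,

$$
0\le\|\varepsilon\|-\|(I-\Pi)\varepsilon\|\le\|\Pi\varepsilon\|^2/\|\varepsilon\|. \tag{13}
$$

The right side is $o_p(1)$ because $m\ge T/\Delta\to\infty$. The triangle inequality now gives $\big|m^{1/2}\hat\sigma-\sigma_k\|\varepsilon\|\big|\le\|w\|+o_p(1)$, so

$$
(2m)^{1/2}\Big(\frac{\hat\sigma}{\sigma_k}-1\Big)=\xi_m+O_p\big((T\Delta)^{1/2}\big)+o_p(1),\qquad\xi_m=\sqrt2\,\big(\|\varepsilon\|-m^{1/2}\big). \tag{14}
$$

Since $\|\varepsilon\|^2\sim\chi_m^2$, the central limit theorem and the delta method give $\xi_m\Rightarrow\mathcal N(0,1)$.

*The two claims.* From (14) and $m\ge T/\Delta$,
$$
\hat\sigma-\sigma_k=O_p\big((\Delta/T)^{1/2}+\Delta\big)=O_p(\Delta^{1/2}).
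$$
By (3), $\hat\vartheta_{k,n,T}-\vartheta_k^0=\hat\beta-\beta_k+\frac12(\hat\sigma^2-\sigma_k^2)e_1$, so (12) proves the first claim. For the second, multiply (14) by $\frac12(n/m)^{1/2}(\hat\sigma/\sigma_k+1)$, which tends to one in probability. ∎

**Proof of Theorem 1.** For fixed $T$, the two quantities in (9) do not depend on the grid, and they are almost surely finite by Proposition 1. So (9) holds. Since $T\Delta\to0$, Lemma 2 gives both assertions. ∎

For Theorem 2 we use the martingale central limit theorem in the following form (van Zanten, 2000).

**Theorem B.** *Let $M$ be a continuous vector local martingale with $M(0)=0$. If $T^{-1}\langle M\rangle_T$ converges in probability to a deterministic matrix $H$ as $T\to\infty$, then $T^{-1/2}M(T)\Rightarrow\mathcal N(0,H)$.*

**Proof of Theorem 2.** Proposition 2 and Markov's inequality give (9). Lemma 2 then gives $\|\hat\vartheta_{n,T}-\hat\vartheta_T\|=O_p(\Delta^{1/2})$ and, under Assumption 6(II), the limit law of $\hat\sigma^2_{k,n,T}$.

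Stack $M_1,\dots,M_N$ into a vector $M$. Since the $B_k$ are independent,
$$
T^{-1}\langle M\rangle_T=\operatorname{diag}(G_T,\dots,G_T)\to\operatorname{diag}(\Gamma,\dots,\Gamma)\qquad\text{almost surely}.
$$
Theorem B, (4) and Slutsky's lemma yield
$$
T^{1/2}(\hat\vartheta_T-\vartheta^0)\Rightarrow\mathcal N\big(0,\operatorname{diag}(\sigma_1^2\Gamma^{-1},\dots,\sigma_N^2\Gamma^{-1})\big)=\mathcal N\big(0,\mathcal I(\vartheta^0)^{-1}\big).
$$
Hence $\|\hat\vartheta_{n,T}-\vartheta^0\|=O_p(T^{-1/2}+\Delta^{1/2})=o_p(1)$. Under Assumption 6(II),
$$
T^{1/2}(\hat\vartheta_{n,T}-\hat\vartheta_T)=O_p\big((T\Delta)^{1/2}\big)=o_p(1),
$$
so $T^{1/2}(\hat\vartheta_{n,T}-\vartheta^0)$ has the same normal limit. ∎

**Remark 4 (Conditioning in Theorem 1).** Let $\mathcal K$ be a compact set with $P(\hat\vartheta_T\in\mathcal K)>0$ and $P(\hat\vartheta_T\in\partial\mathcal K)=0$. All but countably many large closed balls about the origin qualify. Put $F=\{\hat\vartheta_T\in\mathcal K\}$. By Theorem 1(i), the events $F$ and $\{\hat\vartheta_{n,T}\in\mathcal K\}$ differ by an event whose probability tends to zero, so it is enough to condition on $F$.

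Bounds in probability survive this conditioning. By (14), it remains to show that $\xi_m$ is asymptotically independent of $F$. Suppose first that an event depends on only $j$ values of the Brownian motions. Let $Q$ be the deterministic orthogonal projection onto the span of their covariance vectors with $\varepsilon$. By joint normality, the event is independent of $(I-Q)\varepsilon$. Since $E\|Q\varepsilon\|^2\le j$, inequality (13) with $Q$ in place of $\Pi$ shows that replacing $\varepsilon$ by $(I-Q)\varepsilon$ changes $\xi_m$ by $o_p(1)$. So $\xi_m$ is asymptotically independent of every such event. These events approximate $F$ arbitrarily well in probability, because $F$ is determined by the Brownian paths. Both parts of Theorem 1 therefore hold under the conditional law.
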